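# Private Muon Below the Noise Edge: Optimal Recovery of the Nonprivate Direction and Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-Muon orthogonalizes an $m\times n$ momentum matrix that carries Gaussian privacy noise of scale $\nu$. With $d=mn$, singular directions weaker than $\tau=\nu d^{1/4}$ cannot be identified from this matrix. We show that their effect on predictions can nevertheless be recovered, and we find the optimal rate. For the polar factor at spectral resolution $\gamma$, the minimax prediction error over all post-processing maps is
$$
d^{-\theta/\pi},\qquad \theta=\arctan\min\{1,\gamma/\tau\},
$$
up to logarithmic factors. This holds for bounded aspect ratios and signals of nearly full rank. Consistent recovery is possible exactly when $\gamma\gg\tau/\log d$. Below the edge, the least bias of an update of norm $K$ is $K^{-4\theta/(\pi-4\theta)}$, again up to logarithms, while every fixed-order inverse-heat correction keeps a constant bias. Our map also corrects the noise accumulated in the momentum along an adaptive run. For smooth, possibly nonconvex losses of linear measurements, the resulting private optimizer tracks nonprivate Muon at the optimal rate over every fixed horizon and at every fixed signal-to-noise ratio.

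## 1 Introduction

Differentially private training usually clips each example's gradient and releases the average with Gaussian noise (Abadi et al., 2016). Muon replaces a momentum matrix by an approximation of its polar factor, so that weak singular directions move as fast as strong ones (Jordan et al., 2024). DP-Muon composes the two operations (Kim and Fan, 2026). The weak directions that Muon amplifies are the first to be covered by the noise. We ask whether any post-processing of the release can still act on them as nonprivate Muon does.

Kim and Fan identify the mean distortion caused by passing noise through a nonlinear matrix map, and reduce it by inverse-heat extrapolation. Their analysis has two stated limits. The correction is an expansion for small noise, and their subspace guarantee needs a spectral gap that exceeds the noise. Also, only the latest noise draw is corrected, because earlier draws have influenced the gradients. Their target is therefore a noisy state rather than the nonprivate run.

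The first limit looks fundamental. A random rank-one signal weaker than $\tau$ cannot even be reliably detected. An optimizer, however, need not identify singular vectors. It suffices to output a matrix whose inner products with the features of the examples are correct. This weaker task is solvable at every fixed signal-to-noise ratio.

**Contributions and scope.** Theorem 3.1 determines the minimax exponent for this task, for both the exact and the regularized polar factor. Corollary 3.2 places the limit of recovery a factor $\log d$ below the detection threshold. Theorem 3.3 gives the optimal exchange between bias and update magnitude. Theorem 4.3 corrects all accumulated noise and proves that the private trajectory follows the nonprivate one, with a matching lower bound. The lower bounds cover arbitrary randomized post-processing.

The trajectory theorem concerns one matrix block and losses that see it through linear measurements. It does not cover general deep networks. Its reference run keeps gradient clipping, and its constant is exponential in the horizon. We have not optimized constants or logarithms, and we make no empirical claim.

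**Related work.** Shanmugam et al. (2026) tie the benefit of private orthogonalization to singular-vector recovery. Gaponov et al. (2026) prove convergence when the filtered noise is smaller than the clipping radius. Xie (2026) shows that the mean of the uncorrected polar update is linear at small signal.

In statistics, inverse-heat extrapolation is the iterated bootstrap. Koltchinskii and Zhilova (2021) use it to estimate bilinear forms of matrix functions, consistently when the operator norm of the noise tends to zero. Stefanski (1989) gives unbiased estimators of entire functions of a Gaussian mean. Koltchinskii and Xia (2015) treat singular vectors whose gap exceeds the noise, and Lolas and Ying (2021) study shrinkage estimators of matrix functions under Frobenius loss.

Our construction is closest to that of Vallet, Loubaton and Mestre (2012). They estimate bilinear forms of a spectral projector through an empirical version of the Dozier–Silverstein (2007) change of variables. We borrow that device. Their method needs the signal to separate from the noise spectrum, which fails in our regime.

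We also use the Gaussian resolvent method of Haagerup and Thorbjørnsen (2005), the $\bar\partial$ calculus of Helffer and Sjöstrand (1989), and the second-moment calculation for spiked matrices (Montanari et al., 2015; El Alaoui and Jordan, 2018). Approximating a functional before debiasing it is standard (Cai and Low, 2011), as is obtaining statistical exponents from analytic continuation (Polyanskiy et al., 2017).

## 2 Globally clipped Muon and the prediction norm

### 2.1 The gradient release and the noise edge

Let $W\in\mathbb R^{m\times n}$, where $m\le n\le\Lambda m$ and $d=mn\ge3$. Throughout, $\Lambda\ge1$ and $\alpha\in(0,1/4]$ are fixed, and $Z,Z_1,Z_2,\dots$ denote standard Gaussian $m\times n$ matrices.

There are $N$ examples. Let $H_i(W)$ be the gradient of example $i$, projected onto the Frobenius ball of radius $C$. Step $t$ draws a Poisson lot $\mathcal L_t$ of expected size $B$ and releases
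$$
\widetilde G_t=\bar G_t(W_{t-1})+\nu Z_t,\qquad
\bar G_t(W)=\frac1B\sum_{i\in\mathcal L_t}H_i(W),\qquad \nu=\frac{\sigma C}{B}.
\tag{1}
$$
The lots and noise matrices are independent. This is the mechanism of Kim and Fan. Our optimizer only post-processes (1), so it has the privacy guarantee of their Theorem 2.1.

We call $\tau=\nu d^{1/4}$ the *noise edge*. It is the strength at which a rank-one signal starts to create an outlying singular value (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2012).

### 2.2 The target map

For a compact SVD $A=U\operatorname{diag}(s_i)V^\top$ and $\gamma\ge0$, set
$$
Q_\gamma(A)=U\operatorname{diag}\Big(s_i\big/\sqrt{s_i^2+\gamma^2}\Big)V^\top,\qquad Q_\gamma(0)=0.
$$
Thus $Q_0$ is the exact polar factor, and $Q_\gamma$ equalizes singular values down to the scale $\gamma$. Since $Q_0$ is discontinuous, it needs a gap. Define
$$
\mathcal A(\kappa,C)=\{A:\ \|A\|_F\le C,\ \text{every nonzero singular value of }A\text{ is at least }\kappa\}.
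$$
We always assume $\gamma+\kappa>0$. The main cases are the exact polar factor ($\gamma=0$) and the regularized map with no gap ($\kappa=0$).

### 2.3 How error is measured

For a random matrix $Y$, define the *prediction norm*
$$
\|Y\|_{\rm pred}=\sup_{\|\Phi\|_*\le1}\big(\mathbb E\langle\Phi,Y\rangle^2\big)^{1/2}
=\sup_{\|u\|_2=\|v\|_2=1}\big(\mathbb E(u^\top Yv)^2\big)^{1/2}.
$$
The suprema agree by convexity. This is the largest root-mean-square change that $Y$ causes in a fixed linear prediction. It dominates $\|\mathbb EY\|_{\rm op}$, the measure of bias used by Kim and Fan. The minimax error of one release is
$$
\mathcal R=\inf_{\mathcal O}\ \sup_{A\in\mathcal A(\kappa,C)}\big\|\mathcal O(A+\nu Z)-Q_\gamma(A)\big\|_{\rm pred}.
$$
The infimum is over all randomized matrix-valued maps. Like an optimizer, such a map must return one matrix without knowing the feature $\Phi$.

## 3 Optimal correction of one release

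### 3.1 The minimax rate

Put $\bar\gamma=\min\{1,\gamma/\tau\}$ and $\bar\kappa=\min\{1,\kappa/\tau\}$, and define $\theta\in(0,\pi/4]$ by
$$
\tan^2\theta=\frac{\bar\gamma^2+\bar\kappa^2}{1+\bar\gamma^2\bar\kappa^2}.
\tag{2}
$$
In the two main cases, $\theta$ equals $\arctan\bar\kappa$ or $\arctan\bar\gamma$.

**Theorem 3.1 (Minimax recovery of the Muon direction).**

(a) *Suppose $C\le\nu d^{1/2-\alpha}$. There is an explicit deterministic map $\mathcal O$, diagonal in the singular vectors of its input, such that*
$$
\sup_{A\in\mathcal A(\kappa,C)}\big\|\mathcal O(A+\nu Z)-Q_\gamma(A)\big\|_{\rm pred}
\le\mathcal E:=c_1\Big(\frac{(\log d)^{c_2}}{d}\Big)^{\theta/\pi}.
\tag{3}
$$
*The constants $c_1,c_2$ depend only on $\Lambda$ and $\alpha$.*

(b) *Fix $\gamma/\tau$ and $\kappa/\tau$, and suppose $C\ge\max\{\tau,\kappa\}$. There is $c>0$, depending only on the two ratios, such that for all large $d$,*
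$$
\mathcal R\ge c\,d^{-\theta/\pi}(\log d)^{-2}.
$$

For $\kappa\le\tau$, the two conditions on $C$ read $\sigma d^{1/4}\le B\le\sigma d^{1/2-\alpha}$. The upper limit says that the noise exceeds the signal in Frobenius norm by a power of $d$. It permits $d^{1/2-2\alpha}\asymp m^{1-4\alpha}$ singular values of size $\tau$.

The identity $\mathbb E[(XX^\top-\nu^2(m+n+1)I)X]=AA^\top A$, for $X=A+\nu Z$, suggests why recovery is possible without detection. Appendix A shows more generally that $(\omega-AA^\top)^{-1}A$ can be estimated for nonreal $\omega$ with $|\omega|>\tau^2$. This handles $q(AA^\top)A$ for suitable $q$ holomorphic near the disc $|\lambda|\le\tau^2$.

Our target $(\lambda+\gamma^2)^{-1/2}$ is singular inside that disc. In units where $\tau=1$, Appendix B approximates it to relative error $e^{-\theta\xi}$ by a holomorphic function of size about $e^{(\pi/4-\theta)\xi}$. The fluctuation is $d^{-1/4}$ times this size, and the two errors balance at $\xi\approx\pi^{-1}\log d$. Conversely, Appendix C shows that the mean response of *every* estimator is holomorphic on the disc, with size controlled by its second moment. The same exchange is therefore unavoidable.

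**Corollary 3.2 (The limit of recovery).** *Let $d\to\infty$ with $\tau\le C\le\nu d^{1/2-\alpha}$, and let $\gamma,\kappa,\nu$ vary with $d$. Then $\mathcal R\to0$ if and only if*
$$
\frac{(\gamma+\kappa)\log d}{\tau}\to\infty .
$$

### 3.2 Bias against update magnitude

A descent inequality charges for both the bias and the norm of the update. Let $\mathcal B(K)$ be the infimum of
$$
\sup_{A\in\mathcal A(\kappa,C)}\|\mathbb E\,\mathcal O(A+\nu Z)-Q_\gamma(A)\|_{\rm op}
$$
over randomized maps with $\mathbb E\|\mathcal O(A+\nu Z)\|_{\rm op}^2\le K^2$ on $\mathcal A(\kappa,C)$.

**Theorem 3.3 (Optimal bias at a given magnitude).** *Fix $\gamma/\tau<1$ and $\kappa/\tau<1$, and suppose $\tau\le C\le\nu d^{1/2-\alpha}$. There are $c,K_0$, depending only on these ratios, $\Lambda$ and $\alpha$, such that for $K_0\le K\le d^{1/4-\theta/\pi}$,*
$$
(\log K)^{-c}K^{-4\theta/(\pi-4\theta)}\le\mathcal B(K)\le(\log K)^{c}K^{-4\theta/(\pi-4\theta)}.
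$$
*The lower bound holds for all $K\ge K_0$. The upper bound is attained by a map with $\sup_X\|\mathcal O(X)\|_{\rm op}\le K$.*

Any prescribed bias is thus attainable in high dimension with a dimension-free update norm. Vanishing bias below the edge requires that norm to diverge.

### 3.3 Why fixed order and Frobenius normalization fail

**Proposition 3.4 (Two obstructions).** *Let $d\to\infty$ with $n/m$ and $\gamma/\tau>0$ fixed, $\kappa=0$ and $C\ge\tau$.*

(a) *Let $\mathcal O(X)=\sum_{j=1}^Ja_jQ_\gamma(X+\rho_j\nu U_j)$, where $J,a_j,\rho_j$ are fixed and the $U_j$ are standard Gaussian matrices independent of $X$. Its worst-case bias for $Q_\gamma$ stays bounded away from zero.*

(b) *Replace the target $Q_\gamma$ by the Smooth-NS map of Kim and Fan, with regularizer $\gamma$ and fixed degree and iteration count. Then $\mathcal R$ stays bounded away from zero.*

Part (a) includes the plug-in update and inverse-heat corrections of every fixed order, strength and probe scale. The obstruction in (b) is that Smooth-NS divides by $\sqrt{\gamma^2+\|A\|_F^2}$, which undetectable directions can change. This is why we target the polar factor and $Q_\gamma$.

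## 4 Finite-horizon tracking guarantees

### 4.1 Signals that depend on the noise

The gradients in a momentum buffer depend on the earlier noise in the same buffer. Kim and Fan (2026, Section 3.2) point out that this invalidates a naive calibration to the accumulated noise. The Lipschitz constant of $\mathcal O$ does not repair the argument, since below the edge it grows as a power of $d$. We use instead that the dependence is confined to an ellipsoid of small Gaussian width.

**Proposition 4.1 (Adaptive signals).** *In the setting of Theorem 3.1(a), let $A^*$ be deterministic and let $\mathsf T$ be a deterministic linear map from a Euclidean space to $\mathbb R^{m\times n}$. Let $y$ be a random vector, with arbitrary dependence on $Z$, such that $\widehat A=A^*+\mathsf Ty\in\mathcal A(\kappa,C)$ almost surely. With $c_1$ in (3) chosen large enough,*
$$
\big\|\mathcal O(\widehat A+\nu Z)-Q_\gamma(\widehat A)\big\|_{\rm pred}
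\le\mathcal E\Big(1+\frac{\|\mathsf T\|_{\rm HS}\,(\mathbb E\|y\|_2^2)^{1/2}}{\tau}\Big).
$$

### 4.2 Tracking the nonprivate run

**Assumption 4.2 (Linear measurements).** The loss of example $i$ is $\ell_i(\langle\Phi_{i1},W\rangle,\dots,\langle\Phi_{ik},W\rangle)$, where $\sum_j\|\Phi_{ij}\|_*^2\le1$ and $\nabla\ell_i$ is $L$-Lipschitz on $\mathbb R^k$.

This covers bilinear and trace-regression models, and linearized networks with $k$ outputs whose Jacobians obey the stated bound. Convexity is not required. The features are private and may span the whole matrix space.

Fix $\gamma>0$, a stepsize $\eta>0$ and momentum $\beta\in[0,1)$. Set
$$
w_{t,j}=\frac{\beta^{t-j}}{\sum_{l=0}^{t-1}\beta^l},\qquad
\nu_t=\nu\Big(\sum_{j=1}^tw_{t,j}^2\Big)^{1/2}\in[\nu/\sqrt t,\ \nu].
$$
Let $\tau_t,\theta_t,\mathcal E_t,\mathcal O_t$ be the edge, angle, error bound and map of Theorem 3.1(a) for noise $\nu_t$ and the class $\mathcal A(0,2C)$. From a public point $W_0=W_0^*$, the corrected private run and the nonprivate run are
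$$
W_t=W_{t-1}-\eta\,\mathcal O_t\Big(\sum_{j\le t}w_{t,j}\widetilde G_j\Big),\qquad
W_t^*=W_{t-1}^*-\eta\,Q_\gamma\Big(\sum_{j\le t}w_{t,j}\bar G_j(W_{j-1}^*)\Big).
\tag{4}
$$
The runs share their lots, and we condition on those lots. By a Chernoff bound, all $T$ lots have size at most $2B$ with probability at least $1-Te^{-B/3}$.

**Theorem 4.3 (Optimal tracking of nonprivate Muon).** *Let $\theta=\arctan\min\{1,\gamma/\tau\}$.*

(a) *Suppose Assumption 4.2 holds and $\gamma\le C$. Suppose also that $|\mathcal L_t|\le2B$ and $2C\le\nu_td^{1/2-\alpha}$ for $t\le T$. Then*
$$
\max_{t\le T}\|W_t-W_t^*\|_{\rm pred}
\le\eta\,e^{c\sqrt kL\eta T/\gamma}\sum_{t=1}^T\mathcal E_t
\le c\,\eta T\,e^{c\sqrt kL\eta T/\gamma}\Big(\frac{(\log d)^{c_2}}d\Big)^{\theta/\pi},
$$
*where $c$ depends only on $\Lambda$ and $\alpha$.*

(b) *Use full batches, fix $\gamma/\tau$, and suppose $C\ge\tau$. Consider any optimizer whose $t$-th iterate is a function of the first $t$ releases and independent randomness. For all large $d$, some dataset satisfying Assumption 4.2 with $k=1$ and $L=0$ has*
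$$
\max_{t\le T}\|W_t-W_t^*\|_{\rm pred}\ge c'\eta\,d^{-\theta/\pi}(\log d)^{-2},
$$
*where $c'>0$ depends only on $\gamma/\tau$.*

Part (a) controls predictions on any fixed training or test example whose features obey the bound in Assumption 4.2. It therefore controls every Lipschitz loss of those predictions. In this class of models, a fixed-horizon advantage of nonprivate clipped Muon survives privacy, even if every gradient stays below the noise edge.

### 4.3 A fixed total privacy budget

With full batches, $B=N$, and a multiplier $\sigma$ depending only on $(T,\varepsilon,\delta)$ makes the entire run $(\varepsilon,\delta)$-DP (Kim and Fan, 2026, Appendix H).

**Corollary 4.4 (Number of examples needed).** *Use full batches. Fix $T,k,\eta,\beta$, let $L/\gamma$ be bounded, and let $d\to\infty$ under the conditions of Theorem 4.3(a). If*
$$
N\gg\sigma\,\frac C\gamma\,\frac{d^{1/4}}{\log d},
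\tag{5}
$$
*then (4) satisfies $\|W_T-W_T^*\|_{\rm pred}\to0$ uniformly over datasets. If $C\ge\tau$, condition (5) is necessary for any post-processing optimizer to have this property.*

**Direct perturbation of the direction.** The lower bounds concern the release (1), not all private mechanisms. Since $Q_\gamma$ is $\gamma^{-1}$-Lipschitz in Frobenius norm, a single full-batch step could release $Q_\gamma(\bar G_1)+(\nu/\gamma)Z$ with the same privacy guarantee. Its prediction error is $(\tau/\gamma)d^{-1/4}$. Kim and Fan discuss this alternative in their Appendix I.2. By Theorem 3.1, post-processing matches its exponent at every fixed $\gamma/\tau\ge1$ and is polynomially worse at every fixed $\gamma/\tau<1$.

## 5 Conclusion

The noise edge marks where recovery of Muon's predictions starts to slow down. Recovery becomes impossible only a factor $\log d$ further below. Between these scales, a spectral post-processing reproduces the nonprivate direction and, for losses of linear measurements, the nonprivate trajectory. At a fixed signal-to-noise ratio, one angle determines both the optimal rate and the necessary update magnitude.

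## Appendix A. Estimating the clean resolvent

In Appendices A, B and D, $c$ denotes constants that depend only on $\Lambda,\alpha$ and may change between occurrences. We use the Gaussian Poincaré and concentration inequalities: a real $l$-Lipschitz function $f$ of $Z$ has variance at most $l^2$ and satisfies $\Pr(f-\mathbb Ef>lx)\le e^{-x^2/2}$.

On $\mathcal D=\{\zeta\in\mathbb C\setminus\mathbb R:|\zeta|>\tau^2\}$, define
$$
z=z(\zeta)=\frac{(\zeta+\nu^2m)(\zeta+\nu^2n)}{\zeta},\qquad
F_A(\zeta)=(\zeta-AA^\top)^{-1}A,\qquad
G_X(\zeta)=(z-XX^\top)^{-1}X,
$$
$$
e_X(\zeta)=z\big[1-\nu^2\operatorname{tr}(z-XX^\top)^{-1}\big]\big[1-\nu^2\operatorname{tr}(z-X^\top X)^{-1}\big]-\zeta .
$$
These functions are holomorphic because $\operatorname{Im}z=(1-\tau^4/|\zeta|^2)\operatorname{Im}\zeta\ne0$. With $k_0=\lceil1/(4\alpha)\rceil$, our estimator of $F_A$ is the truncated Lagrange inversion series
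$$
\widehat G_X=\sum_{j=0}^{k_0-1}\frac{(-1)^j}{j!}\,\partial_\zeta^j\big[e_X^j(1+e_X')G_X\big].
$$

**Lemma A.1.** *Let $\omega\in\mathcal D$ and $M=M(\omega)=|\omega|/|\operatorname{Im}\omega|+|\omega|/(|\omega|-\tau^2)$.*

1. *If $X=U\operatorname{diag}(s_i)V^\top$, then $\widehat G_X(\omega)=U\operatorname{diag}(\hat g_i)V^\top$ with $|\hat g_i|\le cM^cs_i/(|\omega|+s_i^2)$.*
2. *For $j=1,2$, the derivative $D_X^j\widehat G_X(\omega)$ has norm at most $cM^c|\omega|^{-(j+1)/2}$, with the operator norm on inputs and output.*
3. *If $\|A\|_F\le\nu d^{1/2-\alpha}$, then $\|\mathbb E\widehat G_{A+\nu Z}(\omega)-F_A(\omega)\|_{\rm op}\le cM^c\nu/|\omega|$.*

*Proof.* **Normalization.** The substitution $(X,A,\nu,\omega)\mapsto(aX,aA,a\nu,a^2\omega)$ preserves $M$ and divides $\widehat G$ and $F$ by $a$. So assume $|\omega|=1$. Then $\nu\le\tau<1$ and $\nu^2(m+n)\le2\sqrt\Lambda$.

Let $r=1/(4M)$ and $\mathbb D=\{|\zeta-\omega|\le2r\}$. Write $O_*(x)$ for a quantity of norm at most $cM^cx$, uniformly on $\mathbb D$. On this disc,
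$$
\tfrac34\le|\zeta|\le\tfrac54,\qquad|\operatorname{Im}\zeta|\ge\tfrac1{2M},\qquad|\zeta|-\tau^2\ge\tfrac1{2M}.
$$
Hence $|z|\le c$ and $|\operatorname{Im}z|\ge1/(cM^2)$. Let $w$ be the square root of $z$ in the upper half-plane. Then $h:=\operatorname{Im}w\ge|\operatorname{Im}z|/(2|w|)\ge1/(cM^2)$.

**Deterministic bounds.** Write $\mathsf H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and $R=(w-\mathsf H(X))^{-1}$. Its blocks are
$$
R_{11}=w(z-XX^\top)^{-1},\qquad R_{22}=w(z-X^\top X)^{-1},\qquad R_{12}=G_X.
$$
With $g_i=\nu^2\operatorname{tr}R_{ii}$, we have $\zeta+e_X=(w-g_1)(w-g_2)$.

The resolvent identity gives $\|D_X^jR\|\le j!\,h^{-j-1}$. Thus $g_i,e_X,G_X$ and their first two $X$-derivatives are $O_*(1)$. Cauchy's estimates in $\zeta$ prove claim 2. They also prove claim 1, since $e_X$ is scalar and $|z-s^2|\ge(1+s^2)/(cM^2)$ for real $s$. In particular $\widehat G_X(\omega)=O_*(1)$. Likewise $F_A(\omega)=O_*(1)$.

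**Integration by parts.** Now let $X=A+\nu Z$ and $H_0=\mathsf H(A)$. We have $(w-H_0)R=I+\mathsf H(\nu Z)R$. Gaussian integration by parts gives
$$
\mathbb E[\mathsf H(\nu Z)R]=\mathbb E\left[\begin{pmatrix}g_2I_m&\nu^2R_{21}^\top\\ \nu^2R_{12}^\top&g_1I_n\end{pmatrix}R\right].
$$
Each $g_i$ is an $O_*(\nu)$-Lipschitz function of $Z$, so its standard deviation is $O_*(\nu)$. Put
$$
w_1=w-\mathbb Eg_2,\quad w_2=w-\mathbb Eg_1,\quad D=\operatorname{diag}(w_1I_m,w_2I_n),\quad\psi=w_1w_2,\quad\bar e=\psi-\zeta .
$$
Then $(D-H_0)\mathbb ER=I+O_*(\nu)$. Since $\operatorname{Im}g_i\le0$, we have $\operatorname{Im}w_i\ge h$ and $\|(D-H_0)^{-1}\|_{\rm op}\le1/h$. Therefore
$$
\mathbb ER=(D-H_0)^{-1}+O_*(\nu),\qquad
\mathbb EG_X=F_A(\psi)+O_*(\nu),\qquad
\|e_X-\bar e\|_{L^2}=O_*(\nu).
\tag{6}
$$
The second identity is the upper right block of the first.

**The map $\psi$ is close to the identity.** Let $\varrho=\nu(1+\|A\|_F)$. We claim that
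$$
\bar e=O_*(\varrho).
\tag{7}
$$
The matrix $(D-H_0)^{-1}-D^{-1}=(D-H_0)^{-1}H_0D^{-1}$ has nuclear norm at most $h^{-2}\sqrt{2(m+n)}\,\|A\|_F$. Taking block traces in (6) gives
$$
w=w_1+\frac{\nu^2n}{w_2}+O_*(\varrho),\qquad w=w_2+\frac{\nu^2m}{w_1}+O_*(\varrho).
\tag{8}
$$
If either error exceeds $h$ in modulus, then $\varrho\ge1/(cM^c)$, and (7) follows from $\bar e=O_*(1)$. Otherwise the imaginary parts of (8) give
$$
\operatorname{Im}w_1\ge\frac{\nu^2n\operatorname{Im}w_2}{|w_2|^2},\qquad
\operatorname{Im}w_2\ge\frac{\nu^2m\operatorname{Im}w_1}{|w_1|^2}.
$$
Multiplying these inequalities shows $|\psi|\ge\tau^2$. Multiplying the equations (8) shows $z(\psi)-z(\zeta)=O_*(\varrho)$. Finally,
$$
z(\psi)-z(\zeta)=\bar e\Big(1-\frac{\tau^4}{\psi\zeta}\Big),\qquad
\Big|1-\frac{\tau^4}{\psi\zeta}\Big|\ge1-\frac{\tau^2}{|\zeta|}\ge\frac1{3M}.
$$
This proves (7).

**Inversion.** The hypothesis on $A$ gives $\varrho\le2\tau d^{-\alpha}$, so $\varrho^{k_0}\le c\tau d^{-1/4}=c\nu$. If $\sup_{\mathbb D}|\bar e|>r/2$, then (7) forces $\nu\ge1/(cM^c)$. Claim 3 then follows from the deterministic bounds. So assume $|\bar e|\le r/2$ on $\mathbb D$.

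By Cauchy's formula,
$$
\widehat G_X(\omega)=\frac1{2\pi i}\oint_{|\zeta-\omega|=r}\ \sum_{j<k_0}\frac{(-e_X)^j}{(\zeta-\omega)^{j+1}}\,(1+e_X')\,G_X\,d\zeta .
$$
Take expectations. By (6), and Cauchy's formula for $e_X'-\bar e'$, we may replace $e_X,e_X',G_X$ in turn by $\bar e,\bar e',F_A(\psi)$ at a cost $O_*(\nu)$. Completing the geometric series costs $O_*(\varrho^{k_0})=O_*(\nu)$. Thus
$$
\mathbb E\widehat G_X(\omega)=\frac1{2\pi i}\oint_{|\zeta-\omega|=r}\frac{F_A(\psi(\zeta))\,\psi'(\zeta)}{\psi(\zeta)-\omega}\,d\zeta+O_*(\nu).
$$
The function $F_A\circ\psi$ is holomorphic because $|\psi-\omega|\le5r/2<|\operatorname{Im}\omega|$ on $\mathbb D$. By Rouché's theorem, $\psi-\omega$ has exactly one zero inside the contour. The contour term therefore equals $F_A(\omega)$. ∎

## Appendix B. The corrected map and the upper bounds

Dividing $X,A,\nu,\gamma,\kappa,C$ by $\tau$ leaves the target unchanged. In Appendices B, C and E we therefore take $\tau=1$, so that $\nu=d^{-1/4}$. Write
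$$
p(\lambda)=(\lambda+\gamma^2)^{-1/2}=\int\frac{\mu(dt)}{\lambda+t},\qquad
\mu(dt)=\frac{\mathbf 1_{\{t>\gamma^2\}}\,dt}{\pi\sqrt{t-\gamma^2}}.
\tag{9}
$$

### B.1 A holomorphic approximation

**Lemma B.1.** *Let $\xi\ge4$ and let $J\ge1$ be an integer. There is a smooth $q:\mathbb C\to\mathbb C$, real on $[0,\infty)$ and tending to zero at infinity, such that*

1. *$|q(\lambda)-p(\lambda)|\le10e^{-\theta\xi}p(\lambda)$ for all $\lambda>0$ with $\lambda\ge\kappa^2$;*
2. *$\bar\partial q=0$ on $|\omega|\le1+1/(2\xi)$, and elsewhere*
$$
|\bar\partial q(\omega)|\le c_J\,\xi^{J+2}e^{(\pi/4-\theta)\xi}\,|\omega|^{-3/2}\big(|\operatorname{Im}\omega|/|\omega|\big)^J .
$$

*Proof.* Put $\delta=1/\xi$ and $r=1+4\delta$. On $|\lambda|<r$, define
$$
\phi(\lambda)=\frac{r(\lambda-\bar\kappa^2)}{r^2-\bar\kappa^2\lambda},\qquad
\Psi(\lambda)=\cos\big(\xi\operatorname{artanh}\sqrt{\phi(\lambda)}\big).
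$$
The map $\phi$ sends this disc onto the unit disc and is increasing on its real diameter. The function $\Psi$ is holomorphic because $\cos(\xi\operatorname{artanh}x)$ is even in $x$. Since $|\operatorname{Im}\operatorname{artanh}x|<\pi/4$ for $|x|<1$,
$$
|\Psi|\le e^{\pi\xi/4}\ \text{ on }|\lambda|<r,\qquad|\Psi|\le1\ \text{ on }[\bar\kappa^2,r).
$$
For $\gamma^2\le t<r$, equation (2) gives $-\phi(-t)\ge-\phi(-\bar\gamma^2)\ge r^{-1}\tan^2\theta$. Concavity of $\arctan$ and $r^{-1/2}\ge1-2\delta$ then give
$$
\Psi(-t)=\cosh\big(\xi\arctan\sqrt{-\phi(-t)}\big)\ge\tfrac12e^{\theta\xi-2\theta}\ge\tfrac1{10}e^{\theta\xi}.
$$

Cancel the poles of (9) near the unit disc by setting
$$
p_1(\lambda)=\int_{t<1+2\delta}\frac{1-\Psi(\lambda)/\Psi(-t)}{\lambda+t}\,\mu(dt)+\int_{t\ge1+2\delta}\frac{\mu(dt)}{\lambda+t}.
$$
The first integrand is holomorphic on $|\lambda|<r$. It is bounded by $11\xi e^{(\pi/4-\theta)\xi}$ on $|\lambda|=1+3\delta$, and hence inside that circle. Its range of integration has $\mu$-mass at most one. In the second integral, $|\lambda+t|\ge\delta(1+t)/3$ for $|\lambda|\le1+\delta$, so that integral has modulus at most $3\xi p(1)\le3\xi$. Thus $p_1$ is holomorphic on $|\lambda|<1+2\delta$, and
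$$
|p_1|\le14\,\xi e^{(\pi/4-\theta)\xi}\quad\text{on }|\lambda|\le1+\delta .
$$
The bounds on $\Psi$ also give $|p_1-p|\le10e^{-\theta\xi}p$ at positive points of $[\bar\kappa^2,1+\delta]$.

It remains to join $p_1$ to $p$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ below $\log(1+\delta/2)$, equals $0$ above $\log(1+\delta)$, and has $|\chi_0^{(j)}|\le c_j\xi^j$. Fix a smooth real $\pi$-periodic function $\vartheta$ with $\vartheta(y)=y$ for $|y|\le\pi/4$. Define
$$
\chi(e^{x+iy})=\sum_{j=0}^J\chi_0^{(j)}(x)\frac{(i\vartheta(y))^j}{j!}.
$$
Then $\chi=1$ on $|\omega|\le1+\delta/2$, $\chi=0$ on $|\omega|\ge1+\delta$, and $|\chi|\le c_J\xi^J$. Within angle $\pi/4$ of the real axis, $(\partial_x+i\partial_y)\chi$ telescopes to $\chi_0^{(J+1)}(i\vartheta)^J/J!$. Bounding each term separately at the other angles, we obtain
$$
|\bar\partial\chi|\le c_J\xi^{J+1}(|\operatorname{Im}\omega|/|\omega|)^J.
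$$

Let $\chi_+$ be a fixed smooth function of $\arg\omega$ that equals $1$ for $|\arg\omega|\le\pi/4$ and $0$ for $|\arg\omega|\ge\pi/2$. Set
$$
q=\chi p_1+(1-\chi)\chi_+p,\qquad\text{so that}\qquad
\bar\partial q=(p_1-\chi_+p)\,\bar\partial\chi+(1-\chi)\,p\,\bar\partial\chi_+ .
$$
On the positive axis, $q$ is a convex combination of $p_1$ and $p$, which proves claim 1. In the right half-plane $|p(\omega)|\le|\omega|^{-1/2}$. Also $|\bar\partial\chi_+|\le c/|\omega|$, and $\bar\partial\chi_+$ vanishes within angle $\pi/4$ of the real axis. Claim 2 follows. ∎

### B.2 Definition and bounds

Fix $J$ at least as large as the exponents of $M$ in Lemma A.1. With $q$ from Lemma B.1 and $d^2\omega$ denoting area measure, define
$$
\mathcal O_\xi(X)=-\frac1\pi\operatorname{Re}\int_{\mathcal D}\bar\partial q(\omega)\,\widehat G_X(\omega)\,d^2\omega .
\tag{10}
$$
By Lemma A.1(1), this map is evaluated by one SVD and scalar integrals.

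**Lemma B.2.** *There is $c_0=c_0(\Lambda,\alpha)\ge1$ such that $\mathcal O_\xi$ and its first two derivatives are bounded everywhere by*
$$
K_\xi=c_0\,\xi^{c_0}e^{(\pi/4-\theta)\xi}.
$$
*If $C\le\nu d^{1/2-\alpha}$ and $A\in\mathcal A(\kappa,C)$, then*
$$
\|\mathbb E\,\mathcal O_\xi(A+\nu Z)-Q_\gamma(A)\|_{\rm op}\le10e^{-\theta\xi}+\nu K_\xi .
\tag{11}
$$

*Proof.* On the support of $\bar\partial q$, we have $M(\omega)\le4\xi|\omega|/|\operatorname{Im}\omega|$. Hence
$$
|\bar\partial q|\,M^J\le c\,\xi^{2J+2}e^{(\pi/4-\theta)\xi}|\omega|^{-3/2}.
$$
Integrate the three estimates of Lemma A.1 against this bound, using
$$
\int_{\mathbb C}|\omega|^{-3/2}\frac{s}{|\omega|+s^2}\,d^2\omega\le2\pi^2,\qquad
\int_{|\omega|>1}|\omega|^{-5/2}\,d^2\omega=4\pi .
$$
This justifies differentiating and taking expectations under the integral, and it gives the bounds $K_\xi$. It also shows that $\mathbb E\,\mathcal O_\xi(A+\nu Z)$ is within $\nu K_\xi$ of
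$$
-\frac1\pi\operatorname{Re}\int\bar\partial q(\omega)F_A(\omega)\,d^2\omega=q(AA^\top)A .
$$
The equality is the Cauchy–Pompeiu formula $q(\lambda)=-\pi^{-1}\int\bar\partial q(\omega)(\omega-\lambda)^{-1}d^2\omega$. Its boundary term vanishes because $q\to0$ at infinity. Lemma B.1(1) and $s\,p(s^2)\le1$ now give (11). ∎

*Proof of Theorem 3.1(a).* For unit $u,v$, the variable $u^\top\mathcal O_\xi(A+\nu Z)v$ is $\nu K_\xi$-Lipschitz in $Z$. By (11) and the Poincaré inequality, the prediction error is at most $10e^{-\theta\xi}+2\nu K_\xi$. Choose
$$
\xi=\frac1\pi\log\frac d{(\log d)^{4c_0}},\qquad\text{so that}\qquad e^{-\theta\xi}=\Big(\frac{(\log d)^{4c_0}}d\Big)^{\theta/\pi}.
$$
If $\xi\ge4$, take $\mathcal O=\mathcal O_\xi$. Since $\xi\le\log d$,
$$
\nu K_\xi\le c_0e^{-\theta\xi},
\tag{12}
$$
which proves (3). If $\xi<4$, take $\mathcal O=0$. Its error is at most $1\le e^\pi e^{-\theta\xi}$. ∎

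*Proof of sufficiency in Corollary 3.2.* By (2), $\theta$ is comparable to $\min\{1,\gamma+\kappa\}$. Thus $\theta\log d\to\infty$, and (3) tends to zero. ∎

*Proof of the upper bound in Theorem 3.3.* For large $K$, choose $\xi\ge4$ with $K_\xi=K$. Then $\xi=O(\log K)$, and $e^{-\theta\xi}$ is at most $K^{-4\theta/(\pi-4\theta)}$ times a power of $\log K$. The other term of (11) is $Kd^{-1/4}$. This is at most $K^{-4\theta/(\pi-4\theta)}$ when $K\le d^{1/4-\theta/\pi}$. ∎

## Appendix C. Lower bounds for arbitrary post-processing

Unless stated otherwise, $\gamma,\kappa<1$ and $C\ge1$ in this appendix. Only matrices of rank at most one are used.

### C.1 Every mean response is holomorphic

Let $u,u'$ and $v,v'$ be independent uniform unit vectors in $\mathbb R^m$ and $\mathbb R^n$, and put $S=\sqrt d\,\langle u,u'\rangle\langle v,v'\rangle$. Its odd moments vanish. The formula $\mathbb E\langle u,u'\rangle^{2j}=(2j-1)!!/\prod_{l<j}(m+2l)$ gives $\mathbb ES^{2j}\le((2j-1)!!)^2$. Summing power series yields, for $0\le x<1$,
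$$
\mathbb Ee^{xS}\le(1-x^2)^{-1/2},\qquad\mathbb E[Se^{xS}]\le x(1-x^2)^{-3/2}.
\tag{13}
$$

**Lemma C.1.** *Suppose $\mathbb E\|\mathcal O(\nu Z)\|_F^2\le K^2\sqrt d$. Suppose also that $\mathcal O$ has operator-norm bias at most $b$ at every rank-one matrix in $\mathcal A(\kappa,1)$. Then there is a holomorphic function $q$ on the unit disc with*
$$
|q(\lambda)|\le K(1-|\lambda|^2)^{-3/4},\qquad
|q(\lambda)-p(\lambda)|\le b/\sqrt\lambda\quad(\kappa^2<\lambda<1).
$$

*Proof.* Averaging over internal randomness preserves both hypotheses, so assume that $\mathcal O$ is deterministic. Let $\mathbb E_0$ refer to $X=\nu Z$. For $a\in\mathbb C$, set
$$
\mathsf L_a=\exp\Big(\frac{a\,u^\top Xv}{\nu^2}-\frac{a^2}{2\nu^2}\Big),\qquad
g(a)=\mathbb E_0\,\mathbb E_{u,v}\big[u^\top\mathcal O(X)v\ \mathsf L_a\big].
$$
The function $g$ is entire because $\mathcal O$ is square integrable. For real $a$, $\mathsf L_a$ is the likelihood ratio of the signal $auv^\top$. Hence $|g(a)-a\,p(a^2)|\le b$ for $\kappa<|a|<1$.

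For complex $a$, a Gaussian integral gives $\mathbb E_0[\mathsf L_a(u,v)\overline{\mathsf L_a(u',v')}]=e^{|a|^2S}$. By Cauchy–Schwarz and (13),
$$
|g(a)|^2\le K^2\sqrt d\ \mathbb E_0\big\|\mathbb E_{u,v}[uv^\top\mathsf L_a]\big\|_F^2
=K^2\,\mathbb E[Se^{|a|^2S}]\le\frac{K^2|a|^2}{(1-|a|^4)^{3/2}}
$$
when $|a|<1$. Define $q$ by $a\,q(a^2)=(g(a)-g(-a))/2$. ∎

### C.2 The cost of analytic continuation

On the strip $\zeta=x+iy$, $|y|<\pi/4$, define
$$
\lambda(\zeta)=\frac{\kappa^2+\tanh^2\zeta}{1+\kappa^2\tanh^2\zeta},\qquad
P(\zeta)=q(\lambda(\zeta))\,\frac{\tanh\zeta}{\cosh^2\zeta}.
$$
We have
$$
1-|\lambda(\zeta)|^2=\frac{(1-\kappa^4)(1-|\tanh\zeta|^4)}{|1+\kappa^2\tanh^2\zeta|^2}\ge\frac{(1-\kappa^4)\cos2y}{4|\cosh\zeta|^2}.
$$
Since $|\cosh\zeta|\ge e^{|x|}/2$ on the strip, Lemma C.1 gives
$$
|P(x+iy)|\le4K\big((1-\kappa^4)\cos2y\big)^{-3/4}e^{-|x|/2}.
\tag{14}
$$
Define $P_0$ on the real line in the same way, with $p$ in place of $q$. By (2),
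$$
P_0(\zeta)=\Big(\frac{1+\kappa^2\tanh^2\zeta}{1+\kappa^2\gamma^2}\Big)^{1/2}\frac{\tanh\zeta}{\cosh^2\zeta\,\sqrt{\tanh^2\zeta+\tan^2\theta}}.
$$
For real $x$ we have $\lambda(x)\ge\tanh^2x$, so
$$
|P_0(x)|\le1,\qquad|P(x)-P_0(x)|\le b/\cosh^2x .
\tag{15}
$$

**Lemma C.2.** *There are $c,\xi_0>0$, depending only on $\gamma,\kappa$, such that under the hypotheses of Lemma C.1,*
$$
b+K\xi e^{-\pi\xi/4}\ge c\,e^{-\theta\xi}/\xi\qquad(\xi\ge\xi_0).
\tag{16}
$$

*Proof.* Write $\widehat P(\xi)=\int_{\mathbb R}P(x)e^{i\xi x}dx$. By (15), $|\widehat P-\widehat P_0|\le2b$. Shifting the contour to height $\pi/4-1/\xi$ and using (14) gives $|\widehat P(\xi)|=O(K\xi e^{-\pi\xi/4})$.

In the closed strip $0\le y\le\pi/4$, the number $\tanh\zeta$ has modulus at most one and is purely imaginary only when $x=0$. Hence $P_0$ continues holomorphically to this strip minus the slit $i[\theta,\pi/4]$. It decays exponentially as $|x|\to\infty$.

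Shift its contour to height $\pi/4$, passing around the slit. On the upper line $|\tanh\zeta|=1>\tan\theta$, so that line contributes $O(e^{-\pi\xi/4})$. The singularity at $i\theta$ has order $1/2$, so a small circle around it contributes nothing in the limit. The square root has opposite signs on the two banks. Their joint contribution has modulus
$$
2\int_\theta^{\pi/4}\Big(\frac{1-\kappa^2\tan^2y}{1+\kappa^2\gamma^2}\Big)^{1/2}\frac{\tan y\ e^{-\xi y}\,dy}{\cos^2y\,\sqrt{\tan^2y-\tan^2\theta}}
\ \ge\ \sqrt{1-\kappa^2}\int_\theta^{\pi/4}e^{-\xi y}dy .
$$
Since $\theta<\pi/4$, it follows that $|\widehat P_0(\xi)|\ge c\,e^{-\theta\xi}/\xi$ for large $\xi$. Combining the three estimates proves (16). ∎

### C.3 Proofs of the lower bounds

*Proof of Theorem 3.1(b).* Suppose a map has worst-case prediction error $b$. Its bias is then at most $b$. Summing over entries at $A=0$ gives $\mathbb E\|\mathcal O(\nu Z)\|_F^2\le db^2$, so Lemma C.1 applies with $K=bd^{1/4}$. At $\xi=\pi^{-1}\log d$, inequality (16) reads $b(1+\xi)\ge c\,d^{-\theta/\pi}/\xi$, as required.

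If $\max\{\gamma,\kappa\}\ge1$, then $\theta=\pi/4$. Put $a=\max\{1,\kappa\}$ and compare the signals $ae_1e_1^\top$ and $ae_1(e_1\cos\nu+e_2\sin\nu)^\top$. Their Frobenius distance is at most $a\nu$, so the total variation distance between the observations is bounded away from one. The $(1,2)$ entries of their targets differ by $a\,p(a^2)\sin\nu$. Le Cam's two-point bound gives $\mathcal R\ge c\nu=c\,d^{-1/4}$. ∎

*Proof of the lower bound in Theorem 3.3.* The magnitude constraint implies $\mathbb E\|\mathcal O(\nu Z)\|_F^2\le mK^2\le K^2\sqrt d$. In (16), choose $\xi$ with $e^{(\pi/4-\theta)\xi}=K(\log K)^3$. Then $\xi\asymp\log K$ and
$$
K\xi e^{-\pi\xi/4}=\xi(\log K)^{-3}e^{-\theta\xi}=o(e^{-\theta\xi}/\xi).
$$
For large $K$ we obtain $b\ge c\,e^{-\theta\xi}/(2\xi)$, which gives the stated bound. ∎

*Proof of necessity in Corollary 3.2.* Suppose some maps have prediction errors $b\to0$ while $(\gamma+\kappa)\log d$ is bounded along a subsequence. Along a further subsequence, $\gamma,\kappa\to0$ and $(\log d)\tan\theta\to x_0\in[0,\infty)$.

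Eventually Lemma C.1 applies with $K=d^{1/4}$. By (14) and (15), $|P|\le2$ on $\mathbb R$ and $|P|=O(d^{1/4})$ on $|y|\le\pi/8$. The three-lines theorem gives $|P(\zeta/\log d)|\le2e^{c|\operatorname{Im}\zeta|}$ for $|\operatorname{Im}\zeta|\le(\pi/8)\log d$, with an absolute constant $c$.

By Montel's theorem, a subsequence of these rescaled functions converges to an entire function $f$. By (15), $f(x)=x/\sqrt{x^2+x_0^2}$ for real $x\ne0$. If $x_0=0$, this contradicts continuity. If $x_0>0$, the identity $(\zeta^2+x_0^2)f(\zeta)^2=\zeta^2$ fails at $\zeta=ix_0$. ∎

## Appendix D. Adaptive signals and trajectory tracking

We use Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3). If a centered process $(Y_A)_{A\in\mathcal S}$ satisfies $\|Y_A-Y_{A'}\|_{\psi_2}\le l\|A-A'\|_F$, then
$$
\mathbb E\sup_{A\in\mathcal S}Y_A\le c\,l\,\mathbb E\sup_{A\in\mathcal S}\langle Z,A\rangle
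$$
for an absolute constant $c$.

*Proof of Proposition 4.1.* Rescale so that $\tau=1$. The case $\mathcal O=0$ is immediate, so let $\mathcal O=\mathcal O_\xi$ and $l=\nu K_\xi$. Fix unit vectors $u,v$. For deterministic $A$, put
$$
Y_A=u^\top\big[\mathcal O(A+\nu Z)-\mathbb E\,\mathcal O(A+\nu Z)\big]v .
$$
By the two derivative bounds in Lemma B.2, $Y_A$ is $l$-Lipschitz in $Z$, and $Y_A-Y_{A'}$ is $l\|A-A'\|_F$-Lipschitz in $Z$. The process therefore has sub-Gaussian increments.

For $j\ge0$, let $\mathcal S_j=\{A^*+\mathsf Tx:\|\mathsf T\|_{\rm HS}\|x\|_2\le2^j\}$ and $S_j=\sup_{A\in\mathcal S_j}|Y_A|$. Since $\mathbb E\|\mathsf T^*Z\|_2\le\|\mathsf T\|_{\rm HS}$, the Gaussian width of $\mathcal S_j$ is at most $2^j$. Apply the comparison inequality to $\pm(Y_A-Y_{A^*})$ and use $\mathbb E|Y_{A^*}|\le l$. This gives $\mathbb ES_j\le c\,l\,2^j$.

Each $S_j$ is itself $l$-Lipschitz in $Z$. Hence $\Upsilon=\sup_j(S_j-\mathbb ES_j-l2^j)_+$ satisfies
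$$
\mathbb E\Upsilon^2\le2l^2\sum_{j\ge0}e^{-4^j/2}\le2l^2 .
$$
For each realization, choose the least $j\ge0$ with $\|\mathsf T\|_{\rm HS}\|y\|_2\le2^j$. We get the pathwise bound
$$
|Y_{\widehat A}|\le\Upsilon+c\,l\,(1+\|\mathsf T\|_{\rm HS}\|y\|_2).
$$
The remaining error is the deterministic bias function evaluated at $\widehat A$, and (11) bounds it uniformly on $\mathcal A(\kappa,C)$. Taking $L^2$ norms and using (12) finishes the proof. ∎

*Proof of Theorem 4.3(a).* Given the lots, the nonprivate run is deterministic. Put $\Delta_t=\max_{j\le t}\|W_j-W_j^*\|_{\rm pred}$, so that $\Delta_0=0$.

The clipped gradient $H_i(W)$ lies in $V_i=\operatorname{span}(\Phi_{i1},\dots,\Phi_{ik})$. Projection onto a ball is 1-Lipschitz, and $\sum_l\|\Phi_{il}\|_F^2\le1$. Therefore
$$
\mathbb E\|H_i(W_j)-H_i(W_j^*)\|_F^2\le L^2\sum_{l=1}^k\mathbb E\langle\Phi_{il},W_j-W_j^*\rangle^2\le L^2\Delta_j^2 .
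\tag{17}
$$

Fix $t$, and set
$$
\widehat A=\sum_{j\le t}w_{t,j}\bar G_j(W_{j-1}),\qquad A^*=\sum_{j\le t}w_{t,j}\bar G_j(W^*_{j-1}).
$$
Then $\|\widehat A\|_F\le2C$. The input to $\mathcal O_t$ is $\widehat A+\nu_tZ$, where $Z=(\nu/\nu_t)\sum_jw_{t,j}Z_j$ is standard Gaussian. In general $Z$ and $\widehat A$ are dependent.

On the space $\bigoplus_{j\le t}\bigoplus_{i\in\mathcal L_j}V_i$, define
$$
\mathsf Tx=\sum_{j,i}\sqrt{w_{t,j}/B}\ x_{j,i},\qquad
y_{j,i}=\sqrt{w_{t,j}/B}\,\big(H_i(W_{j-1})-H_i(W_{j-1}^*)\big).
$$
Then $\widehat A=A^*+\mathsf Ty$. Since $\sum_jw_{t,j}|\mathcal L_j|/B\le2$, and by (17),
$$
\|\mathsf T\|_{\rm op}^2\le2,\qquad\|\mathsf T\|_{\rm HS}^2\le2k,\qquad\mathbb E\|y\|_2^2\le2L^2\Delta_{t-1}^2 .
$$
Proposition 4.1 yields
$$
\|\mathcal O_t(\widehat A+\nu_tZ)-Q_\gamma(\widehat A)\|_{\rm pred}\le\mathcal E_t\big(1+2\sqrt kL\Delta_{t-1}/\tau_t\big).
$$

The function $f(x)=x/\sqrt{x^2+\gamma^2}$ is $\gamma^{-1}$-Lipschitz. Expanding in the two eigenbases shows that $\|f(H)-f(H')\|_F\le\gamma^{-1}\|H-H'\|_F$ for symmetric $H,H'$. Since $f(\mathsf H(A))=\mathsf H(Q_\gamma(A))$, the map $Q_\gamma$ is also $\gamma^{-1}$-Lipschitz. Thus $\|Q_\gamma(\widehat A)-Q_\gamma(A^*)\|_{\rm pred}\le2L\Delta_{t-1}/\gamma$. Subtracting the recursions in (4) gives
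$$
\Delta_t\le\Big[1+2L\eta\Big(\frac1\gamma+\frac{\sqrt k\,\mathcal E_t}{\tau_t}\Big)\Big]\Delta_{t-1}+\eta\,\mathcal E_t .
\tag{18}
$$

We check that $\mathcal E_t/\tau_t\le c/\gamma$. If $\tau_t\ge\gamma$, this follows from $\mathcal E_t\le c$. If $\tau_t<\gamma$, then $\theta_t=\pi/4$ and $\tau_t\ge2Cd^{\alpha-1/4}\ge\gamma d^{\alpha-1/4}$. In that case $\mathcal E_t/\tau_t\le c_1(\log d)^{c_2/4}d^{-\alpha}/\gamma\le c/\gamma$.

Iterating (18) proves the first inequality of the theorem. The second follows because $\theta_t\ge\theta$ and $(\log d)^{c_2}/d$ is bounded. ∎

*Proof of Theorem 4.3(b).* Give every example the loss $a\,u^\top Wv$, with unit $u,v$ and $|a|\le\tau$. Assumption 4.2 holds with $k=1$ and $L=0$, and clipping is inactive. With $A=auv^\top$, the releases are $A+\nu Z_t$ and the nonprivate iterates are $W_t^*=W_0-\eta tQ_\gamma(A)$.

Hence $(W_0-W_1)/\eta$ is a randomized estimator of $Q_\gamma(A)$ from one release. For $\kappa=0$, the proof of Theorem 3.1(b) uses only signals of this form, so its bound applies. ∎

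*Proof of Corollary 4.4.* Condition (5) says that $\gamma\log d/\tau\to\infty$. Sufficiency follows from Theorem 4.3(a).

For necessity, use the linear losses of the previous proof. The mean of the $T$ releases is sufficient for $A$ and has noise $\nu/\sqrt T$. Thus $(W_0-W_T)/(\eta T)$ is a randomized post-processing of one release with edge $\tau/\sqrt T$. The proof of necessity in Corollary 3.2 forces $\sqrt T\gamma\log d/\tau\to\infty$. Since $T$ is fixed, this is (5). ∎

## Appendix E. Fixed-order probes and Frobenius normalization

*Proof of Proposition 3.4(a).* Let $A=ae_1e_1^\top$ with fixed $a\in(0,1)$. Each term of the estimator evaluates $Q_\gamma$ at a matrix distributed as $X'=A+\nu'Z$, where $\nu'/\nu\ge1$ is fixed. Apply Appendix A with noise $\nu'$. The function $z(\cdot)$ does not depend on $d$. By (6) and (7),
$$
\mathbb E\,G_{X'}(\zeta)_{11}\to\frac a{\zeta-a^2}\qquad(\zeta\in\mathcal D).
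$$

For $t>0$, let $x(t)>\nu'^2n$ solve $z(-x)=-t$, that is, $(x-\nu'^2m)(x-\nu'^2n)=tx$. Then $x(t)\ge t+\nu'^2n\ge t+1$. Near $\zeta=-x(t)$, the functions $G_{X'}$ are holomorphic and uniformly bounded. Vitali's theorem extends the convergence to that point, giving
$$
\mathbb E\big[(t+X'X'^\top)^{-1}X'\big]_{11}\to\frac a{a^2+x(t)}.
$$
The left side is bounded by $\mathbb E\|X'\|_{\rm op}/t=O(1/t)$, which is $\mu$-integrable because $\gamma>0$. By (9) and dominated convergence,
$$
\mathbb E\,Q_\gamma(X')_{11}\to\int\frac{a\,\mu(dt)}{a^2+x(t)} .
$$

This limit is holomorphic in $a$ on $|a|^2<\gamma^2+1$, and so is any finite linear combination of such limits. The target $a/\sqrt{a^2+\gamma^2}$ has branch points at $\pm i\gamma$, inside that disc. The two functions therefore differ at some $a\in(0,1)$, and the bias at that signal stays bounded away from zero. ∎

*Proof of Proposition 3.4(b).* Smooth-NS maps each singular value $s$ to $\varphi\big(s/\sqrt{\gamma^2+\|A\|_F^2}\big)$. Here $\varphi$ is a fixed polynomial that is strictly increasing on $[0,1]$ (Kim and Fan, 2026, Lemma B.2).

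Compare $A_0=\frac12e_1e_1^\top$ with the mixture $A_1=A_0+\frac12uv^\top$, where $u,v$ are uniform unit vectors orthogonal to $e_1$. Apply (13) in dimensions $m-1$ and $n-1$, with $x=\frac14\sqrt{d/((m-1)(n-1))}\le\frac12$. The likelihood ratio of the mixture has second moment at most $2/\sqrt3$, so the total variation distance is below $1/2$.

The $(1,1)$ entries of the targets are
$$
\varphi\big(1/\sqrt{4\gamma^2+1}\big)\qquad\text{and}\qquad\varphi\big(1/\sqrt{4\gamma^2+2}\big).
$$
They differ by a positive constant that does not depend on $d,u,v$. Le Cam's bound completes the proof. ∎
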